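# Classification of data with hidden subclasses of bounded size: Subclass bias sets the minimax detection limit under random labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated stimuli, subjects or sessions form subclasses that inflate classification accuracy. Block permutation handles known subclasses. We determine what can be detected when they are hidden. Consider $Km$ trials, and tests that must be valid whenever labels are assigned by fair coins to unknown subclasses of at most $m\ge2$ trials. For every family of classifiers, the smallest above-chance accuracy detectable uniformly over all distributions is the largest subclass bias of that family on $K$ subclasses. This holds up to an additive term $O(K^{-1/2})$ and a factor that is bounded away from zero and tends to 1 as $m$ grows. The lower bound rests on an exact identity: independent trials from a random population with a class effect of this size have the same distribution as a null data set. Up to constant factors, the result also holds for balanced designs with equal subclass sizes. The limit is of order $\sqrt{V/K}$ for families of large VC dimension $V\le K$. In balanced designs it is of order $K^{-s/(2s+d)}$ for densities of integer Sobolev smoothness $s$ on the $d$-dimensional torus. In these problems, hidden pairs already make testing as hard as learning.

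## Author summary

A classifier can succeed by recognizing groups of related trials instead of the experimental conditions. If the groups were not recorded, one might hope to find them by clustering and then correct for them. We prove that this cannot work in general, even if no group has more than two trials. Some data with a real class effect are distributed exactly like data with none. We also determine, in the worst case over distributions, how large an effect must be before it can be told apart from hidden groups.

## Introduction

In multivariate pattern analysis, a correct classification rate (CCR) above 50% is taken as evidence that two conditions differ. Jamalabadi et al. [1] showed that this inference fails when subclasses are nested within the classes. They computed the resulting bias in a Gaussian model and recommended permuting whole subclasses [2]. They named the need to know the subclasses as an important limitation, and suggested that clustering might uncover hidden ones. This leaves a basic question: which class effects can be established when the subclasses are unknown?

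With independent trials, detecting a difference can be much easier than learning it. For a feature with $V$ values, a total variation distance $\varepsilon$ can be detected with order $\max(V^{2/3}\varepsilon^{-4/3},V^{1/2}\varepsilon^{-2})$ trials, whereas learning takes order $V/\varepsilon^2$ [3]. Smooth densities show a similar gap [4], and permutation tests attain such testing rates [5]. For general function families, Bun et al. [6] characterized identity testing by Rademacher complexity up to a quadratic factor.

The closest result on hidden groups is due to Garg et al. [7]. They pool two draws from each of many heterogeneous sources and discard the source identities. Testing uniformity at distance 0.01 then needs order $V$ sources. Hutter [8] showed that duplicated observations can sometimes be recognized from counts alone. Hang et al. [9] treat hidden pairing across two samples in kernel distance, and Kojevnikov and Song [10] give impossibility results for means with large clusters.

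It is classical that heterogeneity of rates can be indistinguishable from clustering [11, 12]. The classical identities use clusters of unbounded size. For single trials and pairs, Kemp and Kemp [13] found a formal identity, but it uses normally distributed Poisson rates, which can be negative.

Here we construct exact two-class identities with nonnegative rates and subclasses of any bounded size $m\ge2$. They give a lower bound for every classifier family, without logarithmic loss and with a leading constant that is sharp as $m\to\infty$. The bound applies even when the data containing the effect are independent. The matching upper bound is a standard argument for partly dependent variables [14, 15].

## Results

### Practical Example: Hidden pairs imitate a CCR of 58.3%

Let the feature take $V$ values. Each of the following experiments is run independently at every value, and the trials are then shuffled.

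**Experiment 1 has a class effect and no subclasses.** Draw $J\ge1$ with $\Pr(J=j)=\frac19(\frac89)^{j-1}$. Given $J$, let $p$ and $q$ be independent, each a sum of $J$ independent exponential variables of mean $1/3$. This is a bivariate exponential law of Downton [16]. Record Poisson$(p)$ trials of class $+$ and Poisson$(q)$ trials of class $-$.

Given all rates and the total count, the trials are independent draws from a population whose frequencies are proportional to the rates. We have $\mathbb E(p+q)=6$. The characteristic function of $p-q$ is $1/(1+\xi^2)$, so $\mathbb E|p-q|=1$. As $V\to\infty$, the best CCR in this population therefore tends to $\frac12+\frac1{12}\approx58.3\%$.

**Experiment 2 has subclasses and no class effect.** Call a variable geometric if it equals $k\ge0$ with probability $2^{-k-1}$. Draw a geometric number $r$ of pairs of trials. Let the number of single trials be a sum of $2r+2$ further independent geometric variables. Label each pair and each single trial by its own fair coin.

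To compare the experiments, put
$$h_k=\tfrac12(z^k+w^k).$$
This is the generating function of the two class counts contributed by one randomly labeled subclass of size $k$. At one feature value, the generating functions of the class counts in the two experiments are
$$\frac1{(4-z)(4-w)-8}\qquad\text{and}\qquad\frac1{2(2-h_1)^2-h_2}.\tag{1}$$
They are equal, because $zw=2h_1^2-h_2$. No analysis can distinguish the experiments, however large $V$ is.

### Theory: Exact imitation of a class effect

A data set has $N=Km$ trials $(x_i,y_i)$, with features in a measurable space and labels $y_i=\pm1$. Here $K$ is the total number of subclasses if all have size $m$.

The null hypothesis $H_0(m)$ says that the trials are partitioned into subclasses of at most $m$ trials and that, given the features and the partition, the subclasses receive independent fair labels. The features and the partition are otherwise arbitrary. Under this hypothesis, randomly relabeling whole subclasses would give an exact test if the partition were known. Our tests do not see the partition.

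A classifier is a measurable function $f$ with values in $[-1,1]$. It predicts $+$ with probability $(1+f)/2$. Let $\mathcal F$ be a nonempty family of classifiers, closed under change of sign, and assume that suprema over it are measurable. For a signed measure $\mu$, write $\|\mu\|=\sup_{f\in\mathcal F}\int f\,d\mu$. A population is a law $P$ of $(x,y)$, and its *class effect* is
$$a(P)=\sup_{f\in\mathcal F}\mathbb E_P[yf(x)].$$
The best CCR of the family in that population is $(1+a(P))/2$.

For feature distributions $Q_1,\dots,Q_K$ and independent fair signs $\epsilon_j$, define the *subclass bias* and its largest value by
$$B(Q_1,\dots,Q_K)=\mathbb E\Big\|\frac1K\sum_{j=1}^K\epsilon_jQ_j\Big\|,\qquad B_K=\sup_{Q_1,\dots,Q_K}B(Q_1,\dots,Q_K).$$
If $K$ subclasses with these distributions are labeled at random, the best CCR on further trials from the same subclasses averages $(1+B)/2$. By Jensen's inequality the supremum can be restricted to point masses. Thus $B_K$ is the worst-case Rademacher complexity of $\mathcal F$.

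Throughout, let
$$c_m=\max\Big\{\frac1{3m},\ 1-20\sqrt{\frac{\log m}{m}}\Big\}.$$
Then $\inf_{m\ge2}c_m>0$ and $c_m\to1$.

**Theorem 1.** For every $m\ge2$, $K\ge1$ and $Q_1,\dots,Q_K$, there is a prior on populations with the following properties.

1. Drawing $P$ from the prior and then $N=Km$ independent trials from $P$ gives a data distribution that satisfies $H_0(m)$ exactly.
2. For every $\mathcal F$ and $\delta\in(0,1)$, with prior probability at least $1-\delta$,
$$a(P)\ge c_mB(Q_1,\dots,Q_K)-\frac{14}{\sqrt{\delta K}}.\tag{2}$$

The proof occupies Appendices A and B. The $Q_j$ are arbitrary. For example, they can be Gaussian distributions around given centroids, as in [1].

### Theory: The detection limit

Fix a level $\alpha$ and a power $\beta$ with $0<\alpha<\beta<1$. A test, possibly randomized, is *valid* if it rejects with probability at most $\alpha$ under every law in $H_0(m)$. The *detection limit* $\Delta$ is the infimum of those $\varepsilon>0$ for which some valid test has power at least $\beta$ on $N$ independent trials from every $P$ with $a(P)\ge\varepsilon$.

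**Theorem 2.** There is a constant $C=C(\alpha,\beta)$ such that, for every $\mathcal F$, $K\ge1$ and $m\ge2$,
$$c_mB_K-\frac C{\sqrt K}\ \le\ \Delta\ \le\ B_K+\frac C{\sqrt K}.$$
The upper bound is attained by rejecting when
$$T:=\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^Ny_if(x_i)\ >\ B_K+\sqrt{\frac{2\log(1/\alpha)}K}.\tag{3}$$
This test has the same power guarantee if the trials each have law $P$ and form independent subclasses of size at most $m$.

The proof is in Appendix C. The quantity $(1+T)/2$ is the best training CCR, so the test uses no cross-validation.

The design in [1] is *balanced*: $K$ is even, every subclass has exactly $m$ trials, and each class has $K/2$ subclasses. For this design, the null hypothesis is that, given the features and the partition, a uniformly chosen half of the subclasses is labeled $+$. Under the alternative we observe $N/2$ independent trials from each of two laws $P_+$ and $P_-$. The class effect is then $\frac12\|P_+-P_-\|$. Let $\Delta_{\rm bal}$ be the corresponding detection limit.

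**Theorem 3.** There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that for every $\mathcal F$, even $K$ and $m\ge2$,
$$cB_K-\frac C{\sqrt K}\ \le\ \Delta_{\rm bal}\ \le\ B_K+\frac C{\sqrt K}.$$

The proof is in Appendix D.

### Application 1: Clustering before testing

Consider any procedure that sees only features and labels. It may cluster the trials, subtract cluster means, choose folds and permute estimated blocks. Suppose that it has power $\beta$ on independent trials from every population satisfying (2). By Theorem 1, its false positive rate is at least $(1-\delta)\beta$ under some law in $H_0(m)$. The clustering remedies suggested in [1] therefore cannot, without further assumptions, be both valid and uniformly sensitive to effects of this size.

### Application 2: Testing becomes as hard as learning

**Corollary 1.** Let $\mathcal F$ consist of $\pm1$-valued classifiers and have VC dimension $V$. Suppose that $\min(V,K)$ exceeds a constant depending on $\alpha,\beta$. For every $m\ge2$, both $\Delta$ and (for even $K$) $\Delta_{\rm bal}$ are of order
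$$\sqrt{\min(V,K)/K},$$
with constants depending only on $\alpha,\beta$.

Linear classifiers on $d$ features have $V=d+1$. For the family of all classifiers on $V$ feature values, the class effect in the balanced design is the total variation distance. For large $V$, detecting a small distance $\varepsilon$ thus takes order $mV/\varepsilon^2$ trials. At fixed $\varepsilon$, the possibility of hidden pairs raises the requirement from order $V^{2/3}$ to order $V$.

**Corollary 2.** Fix integers $s,d\ge1$ and $A>0$. In the balanced design, restrict the alternatives to densities $f_\pm$ on the unit torus in dimension $d$ with $\sum_{|\kappa|=s}\|\partial^\kappa f_\pm\|_2^2\le A^2$. Measure the class effect by total variation distance. For all $m\ge2$ and all sufficiently large even $K$, the detection limit is of order
$$K^{-s/(2s+d)},$$
with constants depending only on $s,d,A,\alpha,\beta$.

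This is the rate of density estimation from $K$ observations. The familiar exponent for testing with independent trials is the larger $2s/(4s+d)$ [4, 5]. Both corollaries are proved in Appendix E.

## Discussion

When subclasses are known, their bias shifts the null distribution, and permutation measures the shift. When they are hidden, the bias becomes the limit of detection. For large $m$, and when $B_K$ is large compared with $K^{-1/2}$, Theorem 2 gives $\Delta/B_K\to1$. To be detectable in the worst case, the true accuracy must exceed the accuracy obtainable on $K$ randomly labeled subclasses. A bound on subclass size is therefore no substitute for recording which trials belong together.

The results have three limitations. First, they are minimax statements. Particular effects can be easier to detect, and for some families testing may be hard even with independent trials. Second, the lower bounds concern tests that are valid for arbitrary subclass contents, as randomization tests are. They do not cover tests required to be valid only when subclass effects are independent and identically distributed. Third, the constants $c_m$ are not optimized and are small for moderate $m$.

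The test (3) also needs upper bounds on $m$ and $B_K$, and maximizing training accuracy can be computationally expensive. The lower bounds hold regardless of computing power.

## Materials and methods

We use the Efron–Stein, Hoeffding and bounded differences inequalities in their standard forms [17]. We also use Khintchine's bound $\mathbb E|\epsilon_1+\dots+\epsilon_J|\ge\sqrt{J/2}$.

### Appendix A: The count identity

**Proposition 1.** For every $m\ge2$ there are an exchangeable pair $(p,q)$ of nonnegative random variables and nonnegative random integers $r_1,\dots,r_m$ such that
$$\mathbb E\,e^{p(z-1)+q(w-1)}=\mathbb E\prod_{k=1}^mh_k^{r_k}\qquad(|z|,|w|\le1)\tag{4}$$
and
$$\mathbb E(p+q)\le m,\quad \mathbb E(p+q)^2\le6m^2,\quad \mathbb E|p-q|\ge c_mm,\quad \mathbb E\sum_kr_k\le4.\tag{5}$$

Identity (4) says that Poisson class counts with random rates $(p,q)$ can also be generated by taking $r_k$ subclasses of each size $k\le m$ and labeling them by fair coins.

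The proof first rewrites oversized subclasses as signed combinations of small ones, and then shows that all negative terms are absorbed. We work with real power series in $u_1,\dots,u_m$ whose coefficients are absolutely summable. The sum of absolute coefficients, $|\cdot|_1$, makes these a Banach algebra. Write $\preceq$ for coefficientwise inequality, and $\overline G$ for the series obtained from $G$ by taking absolute values of its coefficients.

**Lemma 1.** Let $L\succeq0$ with $|L|_1\le1/4$. Suppose that
$$\overline G\preceq\sum_{j\ge1}e_jL^j,\qquad e_j\ge0,\qquad\sum_{j\ge1}2^je_j\le1.$$
Then $1-L-G$ is invertible and $(1-L-G)^{-1}\succeq1$.

**Proof.** Put $U=L/2$ and $Y=(U+G)\sum_{n\ge0}U^n$. Then $1-L-G=(1-U)(1-Y)$. Moreover,
$$\overline G\sum_{n\ge0}U^n\preceq\sum_{j\ge1}2^je_j\sum_{n\ge j}U^n\preceq\sum_{n\ge1}U^n.$$
Hence $0\preceq Y\preceq2\sum_{n\ge1}U^n$, and so $|Y|_1\le2/7$. The inverse is $\big(\sum_{n\ge0} U^n\big)\big(\sum_{n\ge0}Y^n\big)\succeq1$. ∎

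**Proof of Proposition 1.** Suppose first that $c_m=1/(3m)$. With probability $1/3$ use the variables of the Practical Example, and otherwise set all variables to zero. Then (4) follows from (1). In the example, $\mathbb EJ=9$ and $\mathbb EJ^2=153$, so $\mathbb E(p+q)^2=\mathbb E[2J(2J+1)]/9=70$. On average the example has one pair and four single trials. The four expectations in (5) are therefore $2$, $70/3$, $1/3$ and $5/3$, which satisfy the stated bounds.

In the remaining case, put $\eta=5\sqrt{(\log m)/m}$. Then $c_m=1-4\eta>0$, so $\eta<1/4$ and $m>250$.

*Step 1: the rates.* Let $g=(1-\eta)m$. Let $\lambda$ equal $g$ with probability $1-\eta$, and otherwise be uniform on $[0,g]$. Draw $J\ge1$ with $\Pr(J=j)=(1-\eta)\eta^{j-1}$, and take $J$ independent copies of $\lambda$. Starting from $p=q=0$, add each copy to $p$ or to $q$ according to a fair coin. The pair is exchangeable, and
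$$\mathbb E(p+q)\le g\,\mathbb EJ=m,\qquad \mathbb E(p+q)^2\le g^2\,\mathbb EJ^2=(1+\eta)m^2.$$
The event that $J=1$ and the single copy equals $g$ gives $\mathbb E|p-q|\ge(1-\eta)^3m\ge c_mm$.

Put $\pi_k=\mathbb E[e^{-\lambda}\lambda^k/k!]$ and $\Lambda=\sum_{k\ge0}\pi_kh_k$. The left side of (4) equals
$$\mathbb E\Lambda^J=\frac{1-\eta}{\eta}\Big(\frac1{1-\eta\Lambda}-1\Big).\tag{6}$$

*Step 2: removing large subclasses.* Let $\ell=\lfloor m/4\rfloor$, so that $\ell\ge m/5$. Since $(zw)^\ell=2h_\ell^2-h_{2\ell}$, Newton's recurrence for power sums reads
$$h_k=2h_\ell h_{k-\ell}+(h_{2\ell}-2h_\ell^2)h_{k-2\ell}\qquad(k>2\ell).$$
Define $W_k=u_k$ for $1\le k\le2\ell$, and
$$W_k=2u_\ell W_{k-\ell}+(u_{2\ell}-2u_\ell^2)W_{k-2\ell}\qquad(k>2\ell).$$
By induction, $W_k$ is a polynomial in $u_1,\dots,u_{2\ell}$ without constant term, and
$$W_k(h_1,\dots,h_{2\ell})=h_k,\qquad\deg W_k\le\lceil k/\ell\rceil,\qquad|W_k|_1\le3^{k/\ell}.$$
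The last bound uses $2\cdot3^{-1}+3\cdot3^{-2}=1$. Set
$$L=\eta\Big(\pi_0+\sum_{k=1}^m\pi_ku_k\Big),\qquad G=\eta\sum_{k>m}\pi_kW_k.$$
Clearly $L\succeq0$ and $|L|_1\le\eta$. The estimate in Step 3 also shows that the series defining $G$ converges in norm. Substituting $u_k=h_k$ turns $L+G$ into $\eta\Lambda$.

*Step 3: domination.* For $1\le k\le2\ell$, the uniform part of $\lambda$ gives
$$\pi_k\ge\frac\eta g\Pr\{\mathrm{Poisson}(g)>k\}\ge\frac\eta{2m}.$$
Indeed, $g\ge3m/4$ and $k\le m/2$, so Chebyshev's inequality bounds the complementary probability by $16/m$. Thus $u_k\preceq HL$ for these $k$, where $H=2m/\eta^2$. Note that $H\ge1$ and $6H\le m^2$.

Every monomial of degree $j$ in $u_1,\dots,u_{2\ell}$ is therefore $\preceq H^jL^j$. Applying this to all monomials of all $W_k$ gives $\overline G\preceq\sum_{j\ge1}e_jL^j$, with $e_j\ge0$ and
$$\sum_j2^je_j\le\sum_{k>m}\pi_k(6H)^{\lceil k/\ell\rceil}\le\sum_{k>m}\pi_ke^{\theta k},\qquad\theta=\frac{12\log m}m.$$
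Here we used $\lceil k/\ell\rceil\le6k/m$ for $k>m$.

Let $t=-\log(1-\eta)$, so that $t\ge\eta+\eta^2/2\ge\theta$. Since $\lambda\le g$,
$$\sum_k\pi_ke^{tk}=\mathbb Ee^{\lambda(e^t-1)}\le e^{\eta m}.$$
It follows that
$$\sum_{k>m}\pi_ke^{\theta k}\le e^{-(t-\theta)m+\eta m}\le m^{12}e^{-\eta^2m/2}=m^{-1/2}\le1.$$

*Step 4: the subclass counts.* By Lemma 1,
$$\Phi=\frac{1-\eta}\eta\big((1-L-G)^{-1}-1\big)$$
has nonnegative coefficients. Because $|h_k|\le1$, we may substitute $u_k=h_k$, and the result is (6). Taking $z=w=1$ gives $\Phi(1,\dots,1)=1$. Hence $\Phi$ is the generating function of a random vector $(r_1,\dots,r_m)$, and (4) holds.

It remains to bound the number of subclasses. At $u=(2,\dots,2)$ we have $L\le2\eta$ and $\overline G\le\sum_j2^je_j(L/2)^j\le\eta$. Since $\Phi\preceq\eta^{-1}\sum_{n\ge1}(L+\overline G)^n$,
$$\mathbb E\,2^{r_1+\dots+r_m}\le\frac3{1-3\eta}\le12.$$
Jensen's inequality gives $\mathbb E\sum_kr_k\le\log_212<4$. ∎

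### Appendix B: Theorem 1

Take independent copies $(p_j,q_j)$, $j\le K$, of the pair in Proposition 1. Add the same constant $b/2>0$ to every rate, chosen so that
$$\mathbb E(p_j+q_j)=m(1+4/\sqrt K).$$
This multiplies (4) by $e^{b(h_1-1)}$. The identity therefore persists, with an additional Poisson$(b)$ number of single trials. Put $D_j=p_j-q_j$ and $S=\sum_j(p_j+q_j)$. The added constant changes neither $D_j$ nor the bound $\operatorname{Var}S\le6Km^2$.

For each $j$, generate Poisson$(p_j)$ trials labeled $+$ and Poisson$(q_j)$ trials labeled $-$, with independent features from $Q_j$. The total number $N'$ of trials satisfies
$$\mathbb EN'=N+4m\sqrt K,\qquad\operatorname{Var}N'=\mathbb ES+\operatorname{Var}S\le9Km^2.$$
Cantelli's inequality gives $\Pr(N'\ge N)\ge16/25>1/2$. Condition on $N'\ge N$, shuffle the trials, and keep the first $N$. This data set has two descriptions.

*As independent trials.* Given the rates and $N'$, the shuffled trials are independent with law
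$$P=\frac1S\sum_j\big(p_j\,Q_j\otimes\delta_{+1}+q_j\,Q_j\otimes\delta_{-1}\big).$$
Take as prior the law of $P$ given $N'\ge N$.

*As null data.* By (4), the class counts for each $j$ can instead be generated from subclasses of size at most $m$ with independent fair labels. In this description, the features, the event $N'\ge N$ and the shuffle do not depend on the labels. Deleting trials only shrinks subclasses. The retained data therefore satisfy $H_0(m)$, which proves part 1.

For part 2, write $B=B(Q_1,\dots,Q_K)$ and $Z=\|\sum_jD_jQ_j\|$, so that $a(P)=Z/S$. The $D_j$ are independent and symmetric, so they have the same joint law as $\epsilon_j|D_j|$. Apply Jensen's inequality to the magnitudes $|D_j|$. Also, $Z$ is 1-Lipschitz in each $D_j$, so the Efron–Stein inequality applies. These two facts give
$$\mathbb EZ\ge c_mNB,\qquad\operatorname{Var}Z\le K\,\mathbb ED_1^2\le6Km^2.\tag{7}$$

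Let $t=\sqrt{24/\delta}$. Each of $Z$ and $S$ deviates from its mean by more than $tm\sqrt K$ with probability at most $6/t^2$. After conditioning on $N'\ge N$, the probability that either does so is at most $24/t^2=\delta$. Otherwise, since $c_mB\le1$,
$$a(P)\ge\frac{\max(0,\ c_mB-t/\sqrt K)}{1+(4+t)/\sqrt K}\ge c_mB-\frac{4+2t}{\sqrt K}\ge c_mB-\frac{14}{\sqrt{\delta K}}.\qquad∎$$

### Appendix C: Theorem 2

*Lower bound.* By Theorem 1, a valid test has average power at most $\alpha$ under the prior. Take $\delta=(\beta-\alpha)/(2\beta)$. If the test had power $\beta$ whenever (2) holds, its average power would be at least $\beta(1-\delta)>\alpha$. Hence $\Delta$ is at least the right side of (2). Now take the supremum over $Q_1,\dots,Q_K$.

*Upper bound.* We use the splitting argument of [14, 15]. List the trials subclass by subclass and divide them into $m$ groups by position modulo $m$. Each group has $K$ trials, all from different subclasses. Let $T_k$ be the statistic in (3) computed on group $k$, with denominator $K$. Then $T\le m^{-1}\sum_kT_k$.

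Under $H_0(m)$, condition on the features and the partition. The labels within a group are independent fair signs, so $\mathbb ET_k\le B_K$. Changing one of them changes $T_k$ by at most $2/K$. The bounded differences inequality gives
$$\mathbb Ee^{t(T_k-B_K)}\le e^{t^2/(2K)}\qquad(t\ge0).$$
By convexity the same bound holds for $T$. Therefore
$$\Pr(T>B_K+v)\le e^{-Kv^2/2}\qquad(v>0),\tag{8}$$
and the test (3) is valid.

Under either kind of alternative in the theorem, each group consists of independent trials with law $P$. Apply Hoeffding's lemma and the same convexity argument to $N^{-1}\sum_iy_if(x_i)$ for a fixed $f$. Letting $\mathbb E_P[yf(x)]$ approach $a(P)$ gives
$$\Pr(T\le a(P)-v)\le e^{-Kv^2/2}.$$
The power is thus at least $\beta$ when
$$a(P)\ge B_K+\frac{\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/(1-\beta))}}{\sqrt K}.\qquad∎$$

### Appendix D: Theorem 3

*Upper bound.* Draw $K$ independent fair subclass labels with sum $\Sigma$. Flip $|\Sigma|/2$ uniformly chosen labels of the majority sign. By symmetry, the result is a uniform balanced assignment. The flips change $T$ by at most $|\Sigma|/K$. By (8) and Hoeffding's inequality, rejecting when
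$$T>B_K+2\sqrt{2\log(3/\alpha)/K}$$
has level $\alpha$. The power bound follows from Hoeffding's inequality as in Appendix C.

*Lower bound.* We use two published bounds in total variation distance.

- Binomial$(n,\theta)$ and Poisson$(n\theta)$ differ by at most $\theta$ [18].
- For an urn with $K$ balls of two colors, the color sequences of $\nu$ draws with and without replacement differ by at most $4\nu/K$ [19].

Let $n=N/2$ and $\gamma=(\beta-\alpha)/23$. Fix $Q_1,\dots,Q_K$ and a further distribution $Q_0$, which supplies filler trials. Take $K$ independent copies of the variables in Proposition 1, and replace each copy by zeros with probability $1-\gamma$. Identity (4) persists. Define $D_j$, $S$ and $Z$ as in Appendix B, without adding a constant to the rates. Then $\mathbb ES\le2\gamma n$.

Generate Poisson trials from these rates as before. Fill each class up to $n$ trials with independent draws from $Q_0$, and shuffle it. If a class already exceeds $n$ trials, output an arbitrary fixed data set. Call the resulting law $\mathcal D$.

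*Comparison with an alternative.* If $S\le n$, set
$$P_+=Q_0+\frac1n\sum_jp_j(Q_j-Q_0),\qquad P_-=Q_0+\frac1n\sum_jq_j(Q_j-Q_0).\tag{9}$$
Otherwise set $P_\pm=Q_0$. Sampling $n$ times from each law in (9) differs from $\mathcal D$ only in that the numbers of non-filler trials are binomial instead of Poisson. Given the rates, the distance is at most $S/n$, and this bound is trivial if $S>n$. The mixture of alternatives is therefore within $2\gamma$ of $\mathcal D$.

*Comparison with a null law.* Describe the non-filler trials through the right side of (4), and let $\nu$ be the total number of subclasses. Then $\mathbb E\nu\le4\gamma K$. If $\nu\le K/2$, fill each subclass to size $m$ from $Q_0$, and add $K-\nu$ subclasses consisting of filler. If $\nu>K/2$, use $K$ subclasses consisting of filler. Label a uniformly chosen half of the subclasses $+$, and shuffle each class. This is a null law of the balanced design.

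When $\nu\le K/2$, it differs from $\mathcal D$ only in that the $\nu$ labels are drawn without replacement. The conditional distance is at most $4\nu/K$, and this bound is trivial if $\nu>K/2$. The null law is therefore within $16\gamma$ of $\mathcal D$.

A valid test consequently has average power at most $\alpha+18\gamma<\beta-4\gamma$. We conclude:

$(*)$ No valid test has power at least $\beta$ throughout a set of alternatives of prior probability at least $1-4\gamma$.

*Size of the effect.* If $S\le n$, then
$$\tfrac12\|P_+-P_-\|\ge\frac1N\Big(Z-\Big|\sum_jD_j\Big|\Big).$$
As in (7), $\mathbb EZ\ge\gamma c_mNB(Q_1,\dots,Q_K)$. Both $Z$ and the centered sum $\sum_jD_j$ have variance at most $6Km^2$. Also, $\Pr(S>n)\le2\gamma$. By Chebyshev's inequality, with probability at least $1-3\gamma$ we have $S\le n$ and
$$\tfrac12\|P_+-P_-\|\ge\gamma c_mB(Q_1,\dots,Q_K)-2\sqrt{\frac{12}{\gamma K}}.\tag{10}$$
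Combine this with $(*)$ and take the supremum over the $Q_j$. The theorem follows with $c=\gamma\inf_mc_m$. ∎

### Appendix E: Corollaries 1 and 2

**Proof of Corollary 1.** The entropy bound for VC classes gives $B_K\le\min(1,C\sqrt{V/K})$ with an absolute constant $C$ [20, Section 8.3]. For the reverse inequality, let $V'=\min(V,K)$ and choose $V'$ shattered points. Let the $Q_j$ be point masses at these points, using each at least $\lfloor K/V'\rfloor$ times. Khintchine's bound gives
$$B_K\ge\frac{V'}K\sqrt{\frac{\lfloor K/V'\rfloor}2}\ge\frac12\sqrt{\frac{V'}K}.$$
For sufficiently large $V'$, the terms $C/\sqrt K$ in Theorems 2 and 3 are absorbed. ∎

**Proof of Corollary 2.** Constants may depend on $s,d,A,\alpha,\beta$.

*Upper bound.* Let $e(x)$ be the vector of the $V=(2M+1)^d$ Fourier characters with frequencies in $\{-M,\dots,M\}^d$. Put $X=N^{-1}\sum_iy_ie(x_i)$. Under the null hypothesis, let $v_j$ be the sum of $e(x_i)$ over subclass $j$, so that $|v_j|\le m\sqrt V$. Distinct subclass labels have correlation $-1/(K-1)$. Given the features and the partition,
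$$\mathbb E|X|^2\le\frac{K}{(K-1)N^2}\sum_j|v_j|^2\le\frac{2V}K.$$
Rejecting when $|X|^2>2V/(\alpha K)$ is therefore valid.

Under an alternative with total variation distance $\varepsilon$, we have $\frac12\|f_+-f_-\|_2\ge\varepsilon$. Parseval's identity and the derivative bound give $|\mathbb EX|\ge\varepsilon-CM^{-s}$. Also, $\mathbb E|X-\mathbb EX|^2\le V/N$. The power is thus at least $\beta$ once $\varepsilon\ge C'(M^{-s}+\sqrt{V/K})$. Take $M=\lceil K^{1/(2s+d)}\rceil$.

*Lower bound.* Choose a smooth $\psi\ge0$ supported in $[-\frac34,\frac34]^d$, equal to 1 on $[-\frac14,\frac14]^d$, whose integer translates sum to 1. A mollified indicator of the centered unit cube has these properties. For an integer $M\ge2$, let $V=M^d\le K$. Let $\psi_i$ be the $V$ periodized functions $\psi(Mx-i)$, $i\in\{0,\dots,M-1\}^d$.

Apply the construction of Appendix D with $\mathcal F$ the family of all classifiers. Use each density $V\psi_i$ for exactly $J=\lfloor K/V\rfloor$ of the $Q_j$. Let the other $Q_j$, and $Q_0$, be uniform.

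Each $\psi_i$ equals 1 on a cube of volume $2^{-d}/V$, and all the others vanish there. Dropping the uniform terms by Jensen's inequality and applying Khintchine's bound gives
$$B(Q_1,\dots,Q_K)\ge2^{-d}\frac VK\sqrt{J/2}\ge2^{-d-1}\sqrt{V/K}.\tag{11}$$

Let $p^{(i)}$ be the sum of the $J$ rates $p_j$ attached to $\psi_i$. These sums are independent and identically distributed, with variance at most $6Jm^2$. Since $\sum_i(V\psi_i-1)=0$, the first density in (9) is
$$f_+=1+\frac1n\sum_i\big(p^{(i)}-\mathbb Ep^{(i)}\big)(V\psi_i-1).$$
For $|\kappa|=s$, we have $\|\partial^\kappa\psi_i\|_2^2=M^{2s-d}\|\partial^\kappa\psi\|_2^2$. The function just displayed therefore satisfies
$$\mathbb E\sum_{|\kappa|=s}\|\partial^\kappa f_+\|_2^2\le\frac{CM^{2s+d}}K,$$
and the same holds for $f_-$.

Take $M=\lfloor c_0K^{1/(2s+d)}\rfloor$ with $c_0$ small. By Markov's inequality, both functions satisfy the derivative bound with probability at least $1-\gamma$. For large $K$, the number $V$ is large enough for (11) to absorb the negative term in (10). With prior probability at least $1-4\gamma$, the alternative is then admissible and has total variation distance at least
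$$c\sqrt{V/K}\ge c'K^{-s/(2s+d)}.$$
Statement $(*)$ completes the proof. ∎
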